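\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\BPP}{\mathrm{BPP}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{frontmatter}

\title{Tight Approximation Bounds for High-Dimensional Vector Packing with Small Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider vector packing when the dimension $d$ is part of the input and no weight exceeds a fraction $\rho=\rho(d)$ of the bin capacity. Let $\Psi$ be the inverse of $t\mapsto\ln t-1+1/t$ on $t\ge1$, so that $\Psi(x)\approx1+\sqrt{2x}$ for small $x$. Assume $\NP\not\subseteq\BPP$, and allow lower-order terms that are polynomial in $d$. We prove that the best asymptotic ratio of a randomized polynomial-time algorithm is $\Psi((1+o(1))\rho\ln(\rho d))$ if $\rho\to0$ and $\rho d\to\infty$, and is $1+\Theta(\rho\sqrt d)$ if $d^{-O(1)}\le\rho=O(1/d)$. If $\rho\to0$ and $\rho\ge d^{-o(1)}$, the first bound is attained by Next Fit on a randomly shuffled list, which packs $n$ items in place in $O(nd)$ time.
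\end{abstract}

\begin{keyword}
Approximation algorithms, Vector packing, Hardness of approximation
\end{keyword}
\end{frontmatter}

\section{Introduction}

Bin packing asks for a partition of a list of numbers into as few groups as possible, none with sum above a given capacity. In vector packing the items are vectors $a_1,\ldots,a_n\in[0,1]^d$, and the items of each bin must add up to at most 1 in every coordinate. In many applications, such as placing files on disks, an item uses at most a small fraction $\rho$ of any resource, and the list is too long for expensive methods.

For $d=2$, Chang, Hwang and Park~\cite{CHP} obtained the asymptotic ratio $1/(1-\rho)$. Otoo, Pinar and Rotem~\cite{OPR} achieved it in place and in linear time, and noted a ratio of $2/(1-\rho)$ for $d=3$. They asked whether linear-time algorithms can do better when the weights are bounded. They had set linear programming aside as too costly, which raises a second question: how much does one lose by insisting on so cheap an algorithm?

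We answer these questions for small items in high dimension. Define
\[
I(t)=\ln t-1+\frac1t\quad(t\ge1),\qquad \Psi=I^{-1}.
\]
Let $d$ be part of the input and assume $\NP\not\subseteq\BPP$. We show that the best asymptotic ratio of a randomized polynomial-time algorithm, as defined in Section~\ref{sec:notation}, is
\[
\begin{array}{ll}
\Psi\bigl((1+o(1))\,\rho\ln(\rho d)\bigr)&\text{if $\rho\to0$ and $\rho d\to\infty$},\\[3pt]
1+\Theta(\rho\sqrt d)&\text{if $d^{-O(1)}\le\rho=O(1/d)$}.
\end{array}
\]
For example, the threshold is exactly $\Psi(x)$ for $\rho=x/\ln d$ with $x$ fixed. For $\rho=d^{-a}$ with $0<a<1$, it is $1+(1+o(1))\sqrt{2(1-a)\rho\ln d}$. When $\rho\ln d\to\infty$, the formula determines the logarithm of the ratio asymptotically.

For $d^{-o(1)}\le\rho=o(1)$, this bound is attained by shuffling the list and running Next Fit. That algorithm is in place, makes at most $n$ swaps, and takes $O(nd)$ time. In this range, then, no polynomial-time method has an asymptotically better worst-case guarantee. For smaller items we reach the threshold with a slower algorithm based on discrepancy. Like those of~\cite{CHP,OPR}, both algorithms are measured only against the total weight of the items.

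For unrestricted weights and fixed $d$, Bansal, Caprara and Sviridenko~\cite{BCS} obtained the ratio $1+\ln d+\varepsilon$. Kulik, Mnich and Shachnai~\cite{KMS} improved it, and Sandeep~\cite{San} proved a lower bound of $\Omega(\log d)$. For $d$ in the input, Chekuri and Khanna~\cite{CK} proved lower bounds polynomial in $d$, also for packing integer programs with constant capacities.

For small items, randomized rounding~\cite{RT} gives a ratio of $1+\varepsilon$ once $\rho$ is roughly $\varepsilon^2/\log d$. Azar, Das and Sun~\cite{ADS} recently proved such a bound for a more general scheduling problem, and~\cite{ACFR} treats online packing. Our analysis of Next Fit uses the same standard exponential moments. The condition on $\rho$ is known to be necessary for online packing programs~\cite{AWY}, where the obstacle is ignorance of the future. Our main contribution is to show that it is also necessary offline, with the exact constant.

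The closest hardness result we know is that of Charikar, Newman and Nikolov~\cite{CNN}: discrepancy zero cannot be distinguished from discrepancy of order $\sqrt n$. It concerns a split into two parts and does not give an asymptotic ratio. Our main reduction builds on the set cover gadget of Feige~\cite{Fei} and on a symmetry used by Feige, Halld\'orsson, Kortsarz and Srinivasan~\cite{FHKS}. The Poisson behavior of this gadget has been used to bound expected coverage~\cite{BFF}. Here we must instead control its far tail, for every possible bin at once.

\section{Notation}\label{sec:notation}

The problem is the following.

{\it Given $a_1,\ldots,a_n\in[0,\rho]^d$, where $d\ge2$ and $0<\rho<1$, partition the items into the fewest bins so that the sum of each bin is at most 1 in every coordinate.}

We write $\OPT$ for this minimum and $W=\|\sum_ia_i\|_\infty$ for the total weight. Clearly $W\le\OPT$. Throughout,
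\[
K=1/\rho,\qquad c=\rho\ln d,\qquad c^*=\rho\ln(\rho d).
\]
Since $I'(t)=(t-1)/t^2$, we have $\Psi(x)=1+(1+o(1))\sqrt{2x}$ as $x\to0$. For $x>0$ and $y\ge0$ we also have
\begin{equation}\label{eq:psi}
\Psi(x)\le e^{x+1},\qquad \Psi(x+y)\ge e^y\Psi(x),\qquad
\frac{\Psi(x)-1}{\ln\Psi(x)-x}=\Psi(x).
\end{equation}
All three follow from $\ln\Psi(x)-x=1-1/\Psi(x)$.

In asymptotic statements $d\to\infty$, and $\rho=\rho(d)$ is a rational number computable in time polynomial in $d$. A randomized algorithm \emph{has ratio} $\alpha=\alpha(d)$ if its expected running time is polynomial in the input length and, for all large $d$, its expected number of bins is at most
\[
\alpha\,\OPT+d^{O(1)}\,\OPT^{1-\Omega(1)}
\]
on every instance with weights at most $\rho(d)$. All exponents here, including that of the running time, are independent of $d$.

\section{The Algorithm}\label{sec:nf}

Algorithm~\ref{alg:nf} keeps one bin open and draws the next item at random from those not yet packed. It leaves each bin as a contiguous part of the array. It needs random access to the array and $O(d)$ words of working storage, and it need not know $\rho$ or $W$.

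\begin{algorithm}[ht]
\caption{Shuffle\_And\_Pack}\label{alg:nf}
$L\leftarrow0$; report that a bin starts at position 1\;
\For{$i\leftarrow1$ \KwTo $n$}{
 swap $a_i$ with $a_j$, where $j$ is uniform in $\{i,\ldots,n\}$\;
 \If{$\|L+a_i\|_\infty>1$}{report that a bin starts at position $i$; $L\leftarrow0$\;}
 $L\leftarrow L+a_i$\;
}
\end{algorithm}

Let $R_k$ be the sum of the last $k$ items in the shuffled order. We first show that the unpacked items stay balanced.

\begin{lemma}\label{lem:rest}
$\displaystyle\sum_{k=1}^n\frac{\Ex\|R_k\|_\infty}{k}\le W'$, where $W'=W+4\sqrt{cW}+c+c\ln(1+dW/c)$.
\end{lemma}

\begin{proof}
Assume $W>0$ and put $w=kW/n$. Exponential moments for sampling without replacement are at most those for sampling with replacement~\cite[Theorem 4]{Hoe}. Hence $\Ex\, e^{sR_{k,j}/\rho}\le\exp((e^s-1)w/\rho)$ for every coordinate $j$ and every $s>0$. Summing over $j$ and using Jensen's inequality gives
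\[
\Ex\|R_k\|_\infty\le\frac{c+(e^s-1)w}{s}.
\]
For $s=\min\{1,\sqrt{c/w}\}$ we have $e^s-1\le s+s^2$, so this is at most $w+2\sqrt{cw}+c$. Also $\Ex\|R_k\|_\infty\le\Ex\|R_k\|_1\le dw$. Thus
\[
\Ex\|R_k\|_\infty\le w+2\sqrt{cw}+\min\{c,dw\}.
\]
Divide by $k$ and sum. The first two terms contribute at most $W+4\sqrt{cW}$. The third contributes at most $\int_0^1\min\{c/u,dW\}\,du\le c+c\ln(1+dW/c)$.
\end{proof}

\begin{theorem}\label{thm:nf}
Algorithm~\ref{alg:nf} runs in place in $O(nd)$ time and makes at most $n$ swaps. Its expected number of bins is at most
\[
1+\frac{1}{1-\rho}\,\Psi\Bigl(\frac{c}{1-\rho}\Bigr)\,W'.
\]
If $\rho\to0$, it has ratio $\Psi((1+o(1))c)$. If moreover $\rho\ge d^{-o(1)}$, it has ratio $\Psi((1+o(1))c^*)$.
\end{theorem}

\begin{proof}
The resource bounds are immediate. Put $\theta=\ln\Psi(c/(1-\rho))$ and
\[
\varphi(L)=\rho\ln\sum_{j=1}^de^{\theta L_j/\rho}.
\]
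Let $p$ be the probability vector proportional to $(e^{\theta L_j/\rho})_j$. Since $e^{\theta u}\le1+(e^\theta-1)u$ on $[0,1]$, every item $a$ satisfies
\[
\varphi(L+a)-\varphi(L)\le(e^\theta-1)\,p\cdot a.
\]
When $k$ items remain, the next one has conditional mean $R_k/k$. By Lemma~\ref{lem:rest}, the expected sum of these increments over the whole run is at most $(e^\theta-1)W'$.

When $a$ starts a new bin, the load becomes $a$ instead of $L+a$. In that case $\varphi(L+a)>\theta$ and $\varphi(a)\le c+\theta\rho$, so the potential drops by at least $\theta(1-\rho)-c>0$. The final potential is at least the initial one. The expected number of bins after the first is therefore at most $(e^\theta-1)W'/(\theta(1-\rho)-c)$. By~\eqref{eq:psi}, this gives the stated bound.

If $\rho\to0$, then~\eqref{eq:psi} bounds the coefficient of $W'$ by $\Psi(c/(1-\rho)+O(\rho))$, and $\rho=c/\ln d=o(c)$. The terms other than $W$ contribute at most $d^{O(1)}\sqrt{\OPT}$. Finally, $c=(1+o(1))c^*$ when $\rho\ge d^{-o(1)}$.
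\end{proof}

The explicit bound holds in every dimension. For $d=3$ and $\rho=0.01$ its coefficient is below $1.18$, whereas $2/(1-\rho)$ exceeds $2$.

\section{The Algorithm for Very Small Items}\label{sec:walk}

We now replace $\ln d$ by $\ln(\rho d)$. The idea is to round a fractional bin gradually and to stop the few rows that become dangerous from growing further. We use a multiplicative-weights walk in the style of Levy, Ramadas and Rothvoss~\cite{LRR}, with a quadratic correction as in Bansal~\cite{Ban}. The work lies in not losing a constant factor.

We need the following algorithmic form of Spencer's theorem~\cite{Spe}. It is obtained by iterating the partial coloring lemma of Lovett and Meka~\cite{LM}, which allows any starting point.

\begin{lemma}[\cite{Spe,LM}]\label{lem:spencer}
Given $A\in[0,1]^{m\times k}$ with $k\le m$, and $x\in[0,1]^k$, one can find in expected polynomial time an $X\in\{0,1\}^k$ with $\|A(X-x)\|_\infty=O(\sqrt{k\ln(2m/k)})$.
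\end{lemma}

\begin{lemma}\label{lem:round}
Let $A\in[0,1]^{d\times n}$ and $x^0,y\in[0,1]^n$, with $Ax^0\le K\one$. One can find in expected polynomial time an $X\in\{0,1\}^n$ with
\[
AX\le Ax^0+E_1\one\qquad\text{and}\qquad y\cdot X\ge y\cdot x^0-E_2,
\]
for either of the following choices.
\begin{enumerate}
\item[(a)] $E_1=(1+O(\varepsilon))E$ and $E_2=O(\varepsilon)E$, where $E=\sqrt{2K\ln(d/K)}$. Here $0<\varepsilon\le1/10$, $K\ge\ln^2d$, and $d/K$ is sufficiently large in terms of $\varepsilon$.
\item[(b)] $E_1=E_2=O(\sqrt d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (b), pass to a vertex of $\{x\in[0,1]^n:Ax=Ax^0,\ y\cdot x=y\cdot x^0\}$. It has at most $d+1$ fractional coordinates. Round them by Lemma~\ref{lem:spencer}, with $y$ as an extra row.

For (a), put
\[
\theta=E/K,\qquad\beta=(1+7\varepsilon)\theta/2,\qquad D=\varepsilon^3K,\qquad h=\ln(d/D)/\theta.
\]
The assumptions give $\beta\le\theta\le\varepsilon/2$, $D\ge2$ and $h\le(1+\varepsilon)E/2$. Define
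\[
Y_j(x)=\sum_iA_{ji}(x_i-x_i^0)+\beta\sum_iA_{ji}^2\bigl(x_i(1-x_i)-x_i^0(1-x_i^0)\bigr),
\]
and let $\phi_j=e^{\theta Y_j(x)}$. Starting at $x=x^0$, we move $x$ within $[0,1]^n$ while maintaining
\begin{equation}\label{eq:inv}
\sum_j\phi_j\le d,\qquad \max_jY_j\le h+1,\qquad y\cdot x=y\cdot x^0.
\end{equation}
Call row $j$ \emph{dangerous} if $Y_j\ge h$. By~\eqref{eq:inv}, at most $D$ rows are dangerous.

Suppose that the set $F$ of fractional coordinates has more than $3\varepsilon^2K$ elements. Let $g_j$ be the gradient of $Y_j$ restricted to $F$, so that $|g_{ji}|\le(1+\varepsilon)A_{ji}$. Let $M=\sum_j\phi_jg_jg_j^T$, and let $M_0$ be its diagonal part. We can write $M=M_0^{1/2}M'M_0^{1/2}$ with $M'$ positive semidefinite of trace at most $|F|$. Hence $M-(1+\varepsilon)M_0$ has at most $|F|/(1+\varepsilon)$ positive eigenvalues. Its quadratic form is thus nonpositive on a subspace of dimension at least $\varepsilon|F|/(1+\varepsilon)>D+2$.

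In this subspace choose a unit vector $v$ orthogonal to $y$, to $\sum_j\phi_jg_j$, and to $g_j$ for every dangerous $j$. Choose its sign so that $x\cdot v\ge0$. Move to $x+\delta v$, where $\delta\le1/(2\sqrt n)$ is as large as the cube allows. Then $Y_j$ changes by $u_j-\beta q_j$, where
\[
u_j=\delta\,g_j\cdot v\in[-1,1],\qquad q_j=\delta^2\sum_iA_{ji}^2v_i^2\in[0,1].
\]
So $Y_j$ does not increase if row $j$ is dangerous, and increases by at most 1 otherwise. The choice of $v$ also gives
\[
\sum_j\phi_ju_j=0,\qquad\sum_j\phi_ju_j^2\le(1+\varepsilon)^3\sum_j\phi_jq_j.
\]
For $|s|\le\varepsilon/2$ and $0\le s'\le\varepsilon/2$ we have
\[
e^{s-s'}\le e^s-s'e^{s-s'}\le1+s+(1+\varepsilon)s^2/2-(1-\varepsilon)s'.
\]
Taking $s=\theta u_j$ and $s'=\theta\beta q_j$, we see that $\sum_j\phi_j$ changes by at most
\[
\Bigl((1+\varepsilon)^4\theta^2/2-(1-\varepsilon)\theta\beta\Bigr)\sum_j\phi_jq_j\le0.
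\]
Thus~\eqref{eq:inv} is preserved.

No step decreases $\|x\|_2^2$. Each step either increases it by at least $1/(4n)$ or makes a coordinate integral, so there are $O(n^2)$ steps. A total additive error of 1 in~\eqref{eq:inv} is harmless, so polynomially many bits of precision suffice.

At the end $|F|\le3\varepsilon^2K$. Since $\sum_iA_{ji}^2x_i^0(1-x_i^0)\le K$, every coordinate of $A(x-x^0)$ is at most $h+1+\beta K\le(1+4\varepsilon)E+1$. Round the coordinates in $F$ by Lemma~\ref{lem:spencer}, again with $y$ as an extra row. The additional error is $O(\varepsilon\sqrt{K\ln(d/(\varepsilon^2K))})=O(\varepsilon)E$.
\end{proof}

\begin{theorem}\label{thm:upper}
\textup{(a)} If $\rho\to0$ and $\rho d\to\infty$, then for every fixed $\varepsilon>0$ there is an algorithm with ratio $\Psi((1+\varepsilon)c^*)$.

\textup{(b)} If $d^{-O(1)}\le\rho=O(1/d)$, there is an algorithm with ratio $1+O(\rho\sqrt d)$.
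\end{theorem}

\begin{proof}
If $K<\ln^2d$, then $c=(1+o(1))c^*$ and we use Theorem~\ref{thm:nf}. Otherwise multiply all weights and capacities by $K$, and take $E_1,E_2$ from the corresponding part of Lemma~\ref{lem:round}. In both parts $E_1+E_2=o(K)$.

Let the columns of $A$ be the unpacked items, and let $R=A\one$. Put
\[
\Gamma(R)=K^2\ln\sum_je^{R_j/K^2},\qquad p=\nabla\Gamma(R).
\]
Then $p$ is a probability vector. Its entropy is at most $\ln d$, so
\[
p\cdot R\ge\Gamma(R)-K^2\ln d\ge\|R\|_\infty-K^2\ln d.
\]
While $\|R\|_\infty\ge K^3\ln d$, apply Lemma~\ref{lem:round} with $y=A^Tp$ and $x^0=(K-E_1)\one/\|R\|_\infty$. The load $b=AX$ is at most $K\one$, so we can pack $X$ as one bin. Moreover,
\[
p\cdot b=y\cdot X\ge(K-E_1)(1-1/K)-E_2\ge K-E_1-E_2-1.
\]
Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$, we have $\Gamma(R-b)\le\Gamma(R)-p\cdot b+1/2$.

The potential starts at no more than $KW+K^2\ln d$ and stays nonnegative. This phase therefore uses at most
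\[
\frac{W+K\ln d}{1-\rho(E_1+E_2+2)}
\]
bins. Next Fit packs the remaining items in at most $2dK^2\ln d+1=d^{O(1)}$ bins. This proves (b).

For (a), use Lemma~\ref{lem:round}(a) with a parameter $\varepsilon'$ much smaller than $\varepsilon$. Since $\rho E=\sqrt{2c^*}\to0$, the ratio is $1+(1+O(\varepsilon'))\sqrt{2c^*}\le\Psi((1+\varepsilon)c^*)$.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

A multiset of items is \emph{feasible} if its sum is at most 1 in every coordinate. It may contain an item any number of times. Call a promise problem \emph{hard} if a randomized polynomial-time algorithm for it would imply $\NP\subseteq\BPP$.

A \emph{reduction with gap $\alpha$} maps an input of a hard problem, in randomized polynomial time, to an integer $k$ and a list of $n$ items in $[0,\rho(d)]^d$, where $d$ grows with the input. With probability $1-o(1)$ it must satisfy the following:
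\begin{itemize}
\item for a yes-input, $\OPT\le k$;
\item for a no-input, every feasible multiset has at most $n/(\alpha k)$ items.
\end{itemize}

\begin{lemma}\label{lem:gap}
If there is a reduction with gap $\alpha'\ge(1+d^{-O(1)})\alpha$, where $\alpha\ge1$, then no algorithm has ratio $\alpha$ unless $\NP\subseteq\BPP$.
\end{lemma}

\begin{proof}
Repeat every item $M$ times. For a no-input, every packing needs at least $\alpha'kM$ bins. For a yes-input, the optimum is at most $kM$. If $M$ is a large enough power of $d$, the algorithm then uses at most $(\alpha+\alpha')kM/2$ bins in expectation. By Markov's inequality it uses fewer than $\alpha'kM$ bins with probability at least $d^{-O(1)}$. Polynomially many runs distinguish the two cases.
\end{proof}

The main reduction needs a constraint problem whose labels can be partitioned into solutions. As in~\cite{FHKS}, we obtain one by permuting colors.

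\begin{lemma}\label{lem:lc}
For every $\gamma>0$ there are finite sets $\Sigma,\Sigma',Z$ and an integer $D$ for which the following problem is NP-hard. We are given sets $U,V$, an exactly $D$-to-one map $\omega_z$ from $U$ onto $V$ for each $z\in Z$, and maps $\pi_{u,z}:\Sigma\to\Sigma'$. A labeling $\sigma$ maps $U$ to $\Sigma$ and $V$ to $\Sigma'$. It satisfies the constraint $(u,z)\in U\times Z$ if $\pi_{u,z}(\sigma(u))=\sigma(\omega_z(u))$. We must distinguish the following cases.
\begin{itemize}
\item[Yes:] There are $|\Sigma|$ labelings, each satisfying all constraints, that together give every $u\in U$ every label exactly once.
\item[No:] No labeling satisfies more than a fraction $\gamma$ of the constraints.
\end{itemize}
\end{lemma}

\begin{proof}
It is NP-hard to distinguish 3-colorable 5-regular graphs from those in which every 3-coloring leaves a constant fraction of the edges monochromatic~\cite{FHKS}. Let $U$ be the edges taken in both directions, let $V$ be the vertices, and let $Z=\{\text{tail},\text{head}\}$. Let $\Sigma$ be the six ordered pairs of distinct colors and $\Sigma'$ the three colors. The maps $\omega_z$ and $\pi_{u,z}$ select an endpoint and its color.

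A monochromatic edge violates at least one of its two constraints. On the other hand, the six permutations of a proper coloring give every $u$ every label once. Now take the $\ell$-fold product, permuting the colors separately in each coordinate. The yes-case is preserved, with $D=5^\ell$. The no-case holds for a large constant $\ell$ by the parallel repetition theorem~\cite{Raz}.
\end{proof}

The next standard estimate lets us handle bins that repeat some items very often.

\begin{lemma}\label{lem:mean}
Let $Y$ be a finite sum of independent random variables, each of which takes each of its values with probability at least $a>0$. Then $\Pr[Y\ge\Ex Y]\ge a/16$.
\end{lemma}

\begin{proof}
Center the summands, and assume $\sigma^2=\Ex Y^2>0$. A summand of variance $\sigma_i^2$ has square at most $\sigma_i^2/a$. Hence $\Ex Y^4\le\sum_i\sigma_i^4/a+3\sigma^4\le4\sigma^4/a$. H\"older's inequality gives $\Ex|Y|\ge\sigma^3/\sqrt{\Ex Y^4}\ge\sigma\sqrt a/2$. Finally, $\Ex|Y|/2=\Ex\max\{Y,0\}\le\sigma\sqrt{\Pr[Y>0]}$.
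\end{proof}

In the next two lemmas, $\varepsilon\in(0,1)$ is fixed, $\rho\to0$ and $\rho d\to\infty$. Both reductions start from a 3SAT formula, and $d$ is any sufficiently large fixed power of its length. The value of $c^*$ at this $d$ determines which one we use.

In the first reduction, each dimension is a union of about $K$ small sets of items, called cells. For a yes-input, each intended bin meets every cell exactly once, so its load does not fluctuate. For a no-input, every multiset overflows at least about as often as a random set of the same size.

\begin{lemma}\label{lem:main}
For every constant $C$, if $c^*\le C$ then there is a reduction with gap $\Psi((1-\varepsilon)c^*)$.
\end{lemma}

\begin{proof}
Put $\lambda=\ln(\rho d)$, $t_0=\Psi((1-\varepsilon)c^*)$, $\mu=1/t_0$ and $T=\Psi(C)$. Then
\[
\lambda\to\infty,\qquad KI(t_0)=(1-\varepsilon)\lambda,\qquad K\ge\lambda/C.
\]
Choose $\eta\le1/(4T)$ sufficiently small in terms of $\varepsilon$ and $C$, and set
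\[
q=\lceil4T/\eta\rceil,\qquad\Lambda=4q/\eta,\qquad\gamma=\eta/(4q^2\Lambda^2).
\]
A last constant $\zeta\in(0,\varepsilon/10)$ will be chosen after these.

Take an instance of Lemma~\ref{lem:lc} with this $\gamma$. By the choice of $d$ we may assume $|U|\le d^{\zeta/2}$. Replace the instance by the least number of disjoint copies for which $m=|U|$ is at least $q(1+\eta)K$. This preserves both cases. Put $p=(1+\eta)K/m$. Since $\rho d^{\zeta/2}\le(\rho d)^{\zeta/2}$, for large $d$ we have
\begin{equation}\label{eq:p}
q\le1/p\le q+\rho d^{\zeta/2}\le e^{\zeta\lambda}.
\end{equation}

\emph{The instance.} The items are the triples $(i,u,a)\in[q]\times U\times\Sigma$, and $k=|\Sigma|$. Thus $n/k=qm$. Each of the $d$ dimensions is generated independently in three steps.
\begin{enumerate}
\item For each $i\in[q]$, choose $z_i\in Z$ uniformly, and order each fiber $\omega_{z_i}^{-1}(v)$ uniformly at random. For $v\in V$ and $j\in[D]$, the \emph{star} $s=(v,j)$ consists of the pairs $(i,u_i)$, $i\in[q]$, where $u_i$ is the $j$th element of $\omega_{z_i}^{-1}(v)$ in the order chosen for $i$. The $m$ stars partition $[q]\times U$.
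\item For each star $s$, choose a uniformly random function $f_s:\Sigma'\to[q]$. The \emph{projection} of an item $(i,u_i,a)$ of the star is $\pi_{u_i,z_i}(a)$. This item belongs to the \emph{cell} of $s$ if $f_s$ maps its projection to $i$.
\item Select each star independently with probability $p$, and let $N$ be the number selected. If $N\ge K$, give weight $1/N$ to the items in the cells of selected stars. All other weights in this dimension are zero.
\end{enumerate}
All weights are at most $\rho$.

\emph{Yes-inputs.} Let $\sigma$ satisfy all constraints, and consider the set of items $\{(i,u,\sigma(u)):i\in[q],u\in U\}$. Its $q$ items in a star $s=(v,j)$ all have projection $\sigma(v)$. Exactly one of them lies in the cell, namely the one with $i=f_s(\sigma(v))$. The set is therefore feasible. The $k$ labelings of Lemma~\ref{lem:lc} partition the items into $k$ such sets.

\emph{No-inputs.} Fix a multiset $X$ of exactly $\lceil\mu qm\rceil$ items. We claim that
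\begin{equation}\label{eq:claim}
\Pr[X\text{ overflows in a given dimension}]=\Omega\bigl(p\,e^{-(1-\varepsilon/4)\lambda}\bigr).
\end{equation}
This suffices. Indeed, $d=Ke^\lambda$ and $m=O(K/p)$. So $d$ times the probability in~\eqref{eq:claim} is $\Omega(mp^2e^{\varepsilon\lambda/4})$, and $p^2e^{\varepsilon\lambda/4}\to\infty$ by~\eqref{eq:p}. There are at most $2^{n+qm}=2^{O(m)}$ choices of $X$. By a union bound, with probability $1-o(1)$ none is feasible, and the gap is $1/\mu=t_0$. We prove~\eqref{eq:claim} in three parts.

\emph{Most stars are good.} Call a star \emph{bad} if it contains more than $\Lambda$ items of $X$, counted with multiplicity, or if it contains two items of $X$ with different first entries and the same projection. Otherwise call it \emph{good}. Since $|X|\le qm$, at most a fraction $q/\Lambda$ of the stars contain more than $\Lambda$ items.

To count the other bad stars, fix $i\ne i'$ and define a random labeling. Give each $u\in U$ a uniformly random label $a$ with $(i,u,a)\in X$. For each $v\in V$, choose a uniformly random pair $(u',z')$ with $\omega_{z'}(u')=v$, then a uniformly random $a'$ with $(i',u',a')\in X$, and give $v$ the label $\pi_{u',z'}(a')$. Use arbitrary labels where no choice exists.

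Take a uniformly random constraint $(u,z)$ and the pair $(u',z')$ chosen at $\omega_z(u)$. These have the same joint distribution as $(u_i,z_i)$ and $(u_{i'},z_{i'})$ in a uniformly random star. If that star has at most $\Lambda$ items and a common projection for $i$ and $i'$, the constraint is satisfied with probability at least $\Lambda^{-2}$. Such stars therefore have probability at most $\Lambda^2\gamma$.

The expected fraction of bad stars is thus at most $q/\Lambda+q^2\Lambda^2\gamma=\eta/2$. With probability at least $1/2$, Step 1 leaves at most $\eta m$ bad stars. Fix such an outcome, and let $P$ be the distribution of Steps 2 and 3.

\emph{A change of measure.} Put $t=(1-2\eta)/(\mu-2\eta)$. Then $t_0\le t\le2T$, and
\begin{equation}\label{eq:t}
t\mu-1=2\eta(t-1),\qquad t-1\le(1+4\eta T)(t_0-1).
\end{equation}
Define a second distribution $\nu$ for Steps 2 and 3, again independent across stars.
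\begin{itemize}
\item A bad star is selected with probability $tp$, and its function is uniform.
\item A good star is selected with probability $p$. If it is not selected, its function is uniform. Suppose it is selected. Each projection $b$ of an item of $X$ in the star comes from a unique first entry $i_b$. Independently for each such $b$, let $f_s(b)=i_b$ with probability $t/q$, and otherwise let $f_s(b)$ be uniform on the other $q-1$ values. The remaining values of $f_s$ are uniform.
\end{itemize}
Note that $tp\le t/q\le1/2$.

Let $S$ count the items of $X$ in cells of selected stars, with multiplicity. Under $\nu$, each item of $X$ is counted with probability exactly $tp/q$. Hence $\Ex_\nu S\ge t\mu pm$, while $pm\le\Ex_\nu N\le(1+\eta(t-1))pm$. By~\eqref{eq:t}, $\Ex_\nu[S-N]>0$.

The variable $S-N$ is a sum of independent contributions of the stars. Every outcome at a star has $\nu$-probability at least $p(2q)^{-|\Sigma'|}$. Lemma~\ref{lem:mean} gives
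\begin{equation}\label{eq:over}
\nu(S>N)=\Omega(p).
\end{equation}
Since $pm=(1+\eta)K$ and $K\ge\lambda/C$, the Chernoff bound gives
\begin{equation}\label{eq:few}
\nu(N<K)\le e^{-\Omega(\lambda)}.
\end{equation}

\emph{The cost of the change.} Let $G=\ln(d\nu/dP)$, so that $\Ex_\nu G$ is the relative entropy. Raising a probability $x\le1/q$ to $tx$ has relative entropy
\[
tx\ln t+(1-tx)\ln\frac{1-tx}{1-x}\le x\Bigl(tI(t)+\frac{(t-1)^2}{q-1}\Bigr),
\]
where we used $\ln w\le w-1$ in the second term. A bad star incurs this cost once, with $x=p$. A good star incurs it only when selected, and then at most once for each of its items of $X$, with $x=1/q$. As $|X|/q\le(\mu+\eta)m$ for large $d$,
\[
\Ex_\nu G\le(\mu+2\eta)\,pm\,\bigl(tI(t)+\eta(t-1)^2\bigr).
\]
On $[1,2T]$ we have $I(w)=\Theta((w-1)^2)$ and $I'(w)\le w-1$. By~\eqref{eq:t}, the right side is therefore $(1+O(\eta))KI(t_0)$, with an implied constant depending only on $T$. For small enough $\eta$ we get $\Ex_\nu G\le(1-\varepsilon/2)\lambda$.

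The variable $G$ is also a sum of independent contributions of the stars. A selected star contributes at most $\Lambda(t-1)$ in absolute value, and an unselected one at most $2p(t-1)$. So the contributions are $O(1)$, and their total variance under $\nu$ is $O(pm(t-1)^2)=O(\lambda)$. Bernstein's inequality gives
\begin{equation}\label{eq:llr}
\nu\bigl(G>(1-\varepsilon/4)\lambda\bigr)\le e^{-\Omega(\lambda)}.
\end{equation}

The constants in~\eqref{eq:few} and~\eqref{eq:llr} do not depend on $\zeta$. By~\eqref{eq:p}, we can choose $\zeta$ so small that both bounds are $o(p)$. By~\eqref{eq:over}, the event
\[
S>N\ge K\quad\text{and}\quad G\le(1-\varepsilon/4)\lambda
\]
then has $\nu$-probability $\Omega(p)$. Its $P$-probability is hence $\Omega(p\,e^{-(1-\varepsilon/4)\lambda})$. On this event $X$ has load $S/N>1$, which proves~\eqref{eq:claim}.
\end{proof}

When $c^*$ is large, a constant factor in the gap no longer matters and a coarser construction suffices. It encodes independent sets, as in~\cite{CK}, after a randomized graph product~\cite{BS}. We use Khot's theorem~\cite{Kho}: for every large constant $\chi$, it is NP-hard to distinguish $\chi$-colorable graphs from graphs whose independent sets contain at most a fraction $\chi^{-\Omega(\log\chi)}$ of the vertices.

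\begin{lemma}\label{lem:large}
There is a constant $C=C(\varepsilon)$ such that, if $c^*>C$, there is a reduction with gap $\Psi((1-\varepsilon)c^*)$.
\end{lemma}

\begin{proof}
Choose $\chi$ so that the fraction $\delta$ in Khot's theorem is at most $\chi^{-4/\varepsilon}$. Given a graph with $n_0$ vertices, put
\[
r=\lceil K\rceil,\quad h=\Bigl\lfloor\frac{(1-\varepsilon/4)c^*}{\ln(1/\delta)}\Bigr\rfloor,\quad\mu=\delta^h,\quad n=\Bigl\lceil\frac{3(hn_0+r)}{\mu}\Bigr\rceil,\quad k=\chi^h.
\]
For large $C$ we have $h\ge1$ and $\mu\le1/8$. The items are $n$ independent uniformly random $h$-tuples of vertices. Two items \emph{conflict} if they have adjacent vertices in some position. A \emph{seed} is a single item or a conflicting pair.

Draw $J=\lceil2n^2(e/\mu)^r\rceil$ independent uniformly random sets of $r-1$ items. For each drawn set and each seed, create a dimension with weight $1/r$ on their union and weight zero elsewhere. There are at most $n^2J$ dimensions, and
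\[
\ln(n^2J)\le(r+4)\bigl((1-\varepsilon/4)c^*+1\bigr)+4\ln(hn_0+r)+O(1).
\]
Since $r+4=(1+o(1))K$ and $Kc^*\le\ln d$, the first term is at most $(1-\varepsilon/8)\ln d$ for large $C$. Also $h,r=O(\ln d)$, and we may assume $n_0\le d^{\varepsilon/40}$. So there are at most $d$ dimensions, and we pad with zeros.

A proper coloring partitions the items into at most $k$ conflict-free sets. Each of these has at most $r$ items of nonzero weight in any dimension, so $\OPT\le k$.

Now consider a no-input. Every conflict-free set lies in one of at most $2^{hn_0}$ products of independent sets, each of density at most $\mu$. By the Chernoff bound, a given product contains $2\mu n$ or more items with probability at most $e^{-\mu n/3}\le e^{-hn_0}$. So with probability $1-o(1)$, every conflict-free set has fewer than $2\mu n$ items.

Fix a multiset $X$ of $\lceil4\mu n\rceil$ items. It has a repeated item or a conflict, so some seed carries at least two of its members. If that seed carries more than $r$, then $X$ is infeasible. Otherwise choose a multiple $m$ of $r-1$ in $[\mu n,2\mu n]$. At least $m$ members of $X$ lie outside the seed. Hence the set $A$ of the $m$ most frequent items outside the seed carries at least $m$ members.

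Every partition of $A$ into sets of size $r-1$ has a part that carries at least $r-1$ members. Averaging over partitions, at least a fraction $1/m$ of the $(r-1)$-subsets of $A$ do so. Each of these, together with the seed, makes $X$ overflow. One draw produces such a set with probability at least
\[
\frac1m\binom m{r-1}\Big/\binom n{r-1}\ge\frac{(\mu/e)^r}{n}.
\]
Thus $X$ is feasible with probability at most $e^{-2n}$, and there are at most $4^n$ choices of $X$. For large $C$, the gap is at least
\[
\frac1{4\mu k}\ge\frac{\mu^{-(1-\varepsilon/4)}}4\ge e^{(1-\varepsilon/2)c^*-O(1)}\ge e^{(1-\varepsilon)c^*+1}.
\]
By~\eqref{eq:psi}, this is at least $\Psi((1-\varepsilon)c^*)$.
\end{proof}

It remains to treat $\rho=O(1/d)$. A bin may now hold many copies of every item, and the obstruction we use is parity. As in~\cite{CNN}, we mix many violated constraints so that one large deviation appears. We start from a theorem of Harsha, Khot, Lee and Thiruvenkatachari~\cite{HKLT}. Given $N$ linear equations modulo 2 with three variables each, it is hard to distinguish whether some assignment violates at most $N/\ln^2N$ of them or every assignment violates at least $N/4$.

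\begin{lemma}\label{lem:tiny}
If $d^{-O(1)}\le\rho=O(1/d)$, there is a reduction with gap $1+\Omega(\rho\sqrt d)$.
\end{lemma}

\begin{proof}
Add one common new variable to all equations. Flipping every variable then preserves each equation, so the least number of violated equations is unchanged. Next replace the occurrences of each variable by separate variables, joined by equalities along a constant-degree expander~\cite{PY}. The least number of violations is again unchanged. There are now $\Theta(N)$ equations, each with two or four variables, and each variable occurs $O(1)$ times.

Represent each variable by an unknown $w_i\in\mathbb Z+\frac12$, whose bit is $w_i-\frac12$ modulo 2. An equation then prescribes the parity of the integer $\sum w_i$, summed over its variables. If that parity is odd, associate with the equation the linear form $\sum w_i+2w'$. If it is even, use $\sum w_i+2w'+2w''$. Here $w',w''\in\mathbb Z+\frac12$ are new unknowns for each equation.

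The form of a violated equation is an odd integer. If the equation is satisfied and all its $w_i$ are $\pm\frac12$, the new unknowns can be chosen from $\pm\frac12$ to make the form zero.

Take two disjoint copies of this system. Let $H$ be the matrix of all the forms. It has $s=\Theta(N)$ columns and at most $s$ rows, and its columns have $\ell_1$ norm at most a constant $\Delta$. For a no-input, $\|Hw\|_2^2\ge N/4$ for every $w\in(\mathbb Z+\frac12)^s$. For a yes-input, use opposite solutions in the two copies. This gives $w^*\in\{\pm\frac12\}^s$ with $\sum_iw_i^*=0$ and $\|Hw^*\|_2^2=O(N/\ln^2N)$.

Let $d$ be a large constant multiple of $s$, let $\tau=\sqrt N/8$, and let $r$ be the least odd integer with $rs\ge6K$. Then $rs=O(K)$, because $s\le d=O(K)$. Create $r$ items of each type $i\in[s]$, and put $k=2$. For each dimension draw an independent uniform sign vector $\sigma$, put $h=H^T\sigma$, and give type $i$ the weight
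\[
\frac{2\Delta+h_i}{\tau+\frac r2\sum_j(2\Delta+h_j)}\in\Bigl[0,\frac6{rs}\Bigr]\subseteq[0,\rho].
\]
A multiset with $r/2+w_i$ items of type $i$ fits in this dimension exactly when
\begin{equation}\label{eq:fit}
2\Delta\sum_iw_i+\sigma\cdot Hw\le\tau.
\end{equation}

For a yes-input, Hoeffding's inequality shows that $|\sigma\cdot Hw^*|\le\tau$ in all dimensions, except with probability $2de^{-\Omega(\ln^2N)}=o(1)$. The two bins given by $w^*$ and $-w^*$ then pack all items.

Consider a no-input. For every vector $u$, the Paley--Zygmund inequality and symmetry give $\Pr[\sigma\cdot u\ge\|u\|_2/2]\ge3/32$. These events are halfspaces, which have VC dimension at most $s+1$. By the $\varepsilon$-net theorem~\cite{BEHW}, with probability $1-o(1)$ our $d$ samples meet all of them. Every $w$ then has a dimension with $\sigma\cdot Hw\ge2\tau$. By~\eqref{eq:fit}, a feasible multiset has at most $rs/2-\tau/(2\Delta)$ items. The gap is at least $1+\tau/(\Delta rs)=1+\Omega(\rho\sqrt d)$.
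\end{proof}

\begin{theorem}\label{thm:lower}
Assume $\NP\not\subseteq\BPP$, and let $d$ be part of the input.

\textup{(a)} If $\rho\to0$ and $\rho d\to\infty$, then for every fixed $\varepsilon\in(0,1)$ no algorithm has ratio $\Psi((1-\varepsilon)\rho\ln(\rho d))$.

\textup{(b)} If $d^{-O(1)}\le\rho=O(1/d)$, there is a constant $\kappa>0$, depending on the implied constants, such that no algorithm has ratio $1+\kappa\rho\sqrt d$.
\end{theorem}

\begin{proof}
For (a), apply Lemmas~\ref{lem:main} and~\ref{lem:large} with $\varepsilon/2$, taking $C$ from Lemma~\ref{lem:large}. By~\eqref{eq:psi}, the gap exceeds $\Psi((1-\varepsilon)c^*)$ by a factor of at least $e^{\varepsilon c^*/2}\ge1+\varepsilon/(2d)$. For (b), apply Lemma~\ref{lem:tiny} and let $\kappa$ be half of its constant. In both cases Lemma~\ref{lem:gap} completes the proof.
\end{proof}

In Lemmas~\ref{lem:main} and~\ref{lem:large}, the nonzero weights in a dimension all equal the reciprocal of one integer, which is at least $K$. For a yes-input some bin holds at least $n/k$ items. The same gaps therefore apply to the problem of filling a single bin.

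\begin{corollary}\label{cor:pip}
Under the assumptions of Theorem~\ref{thm:lower}(a), no randomized polynomial-time algorithm approximates
\[
\max\{\one\cdot x:\ Ax\le b,\ x\in\{0,1\}^n\},\qquad A\in\{0,1\}^{d\times n},\quad b\ge K\one,
\]
within a factor $\Psi((1-\varepsilon)\rho\ln(\rho d))$.
\end{corollary}

In particular, fix $\beta,\delta>0$. Unless $\NP\subseteq\BPP$, a factor $1+\delta$ for all such programs with capacities at least $\beta\ln d$ requires $\beta\ge1/I(1+\delta)$. This quantity is asymptotic to $2/\delta^2$ as $\delta\to0$. So the large-capacity assumption of randomized rounding is needed by every polynomial-time algorithm.

\section{Conclusions}

With $d$ in the input and assuming $\NP\not\subseteq\BPP$, the best asymptotic ratio for vector packing is $\Psi((1+o(1))\rho\ln(\rho d))$ when $\rho\to0$ and $\rho d\to\infty$. It is $1+\Theta(\rho\sqrt d)$ when $d^{-O(1)}\le\rho=O(1/d)$. For $d^{-o(1)}\le\rho=o(1)$, the first bound is reached by an in-place linear-time algorithm with one open bin.

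Our lower bounds say nothing about a fixed dimension, or about algorithms whose running time or additive error is exponential in $d$. We have not determined the constant in the range $\rho=O(1/d)$. We also do not know whether the ratios of Theorem~\ref{thm:upper} can be reached in $O(nd)$ time when $\rho$ is polynomially small in $d$.

\end{document}
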